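\documentclass{scrartcl}

\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\ha}{\widehat\alpha}
\newcommand{\hg}{\widehat\gamma}
\newcommand{\set}[1]{\{#1\}}

\title{Efficient Self-Stable Choice and\\ Weighted Voting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Set-rationalizability and self-stability escape Arrow's theorem by applying
rationality to sets of alternatives. We ask which rules for deciding between two
alternatives remain possible when the Pareto condition is applied to sets as
well, so that no lottery over the chosen alternatives is stochastically dominated
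(\emph{efficiency}). We assume strict preferences, an infinite universe of
alternatives, and independence of infeasible alternatives. Under
set-rationalizability, efficiency excludes no more pairwise rules than Pareto
optimality does. Under self-stability, it leads to weighted voting. For a fixed
electorate and a group that permutes the voters freely and is transitive or of
even order, a pairwise rule has a neutral, group-invariant, efficient, and
self-stable extension if and only if it is a conjunction of weighted quota
conditions with group-invariant weights. This yields a version of May's theorem
in which cyclic symmetry replaces anonymity. A second characterization imposes no
symmetry on the extension but concerns large constituencies. It implies that a
two-tier majority system with large districts has an efficient self-stable
extension if and only if some district has a veto.
\end{abstract}

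\noindent\textbf{Keywords: }Set-Rationalizability, Stable Sets, Ordinal
Efficiency, Weighted Voting, Simple Games\\
\noindent\textbf{JEL Classification Codes: }D71, D72, C71

\section{Introduction}

A consistency condition on social choice can be judged by the distributions of
power that it permits in decisions between two alternatives. Given Pareto
optimality, independence, and sufficiently many alternatives, transitive
rationalizability requires a dictator \cite{Arrow}, quasi-transitive
rationalizability an oligarchy, and rationalizability as such a voter who belongs
to every decisive coalition (see \cite{MCS,Brown,Sen86}). Brandt and Harrenstein
\cite{BH} showed that this concentration of power disappears when the objects of
social preference are sets of alternatives. Their conditions of
\emph{set-rationalizability} and \emph{self-stability} are met by Pareto-optimal
social choice functions (SCFs) that decide pairs by majority rule. Subsequent work
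has examined the structure of self-stable SCFs and how selective they can be when
they are based on the majority relation \cite{BBSS}.

In this escape from Arrow's theorem, rationality concerns the choice set as a
whole, whereas the Pareto condition still concerns its members one at a time. The
difference matters. Suppose that one voter ranks four alternatives in the order
$x,a,y,b$, and that three further voters have the rankings obtained by exchanging
$x$ with~$y$, $a$ with~$b$, or both. All four alternatives are Pareto-optimal.
Nevertheless, every voter prefers the better member of $\set{x,y}$ to the better
member of $\set{a,b}$, and likewise for the worse members. If the final decision
is made by lot, choosing $\set{a,b}$ is unanimously inferior, whatever the voters'
attitudes towards risk. We call a choice set \emph{efficient} if no lottery over
it is stochastically dominated. This is the notion of ordinal efficiency of
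Bogomolnaia and Moulin \cite{BM}, which depends only on the support of a lottery
\cite{ABB15}.

Some things are known about the efficiency of particular SCFs. The top cycle, the
minimal covering set, and the bipartisan set depend only on the majority relation,
and Aziz et al.~\cite{ABB15} showed that rules of this kind cannot guarantee
efficiency. Fishburn's maximal lotteries \cite{Fish}, which use majority margins,
are efficient \cite{ABB13}, and Brandl et al.~\cite{BBSt} showed that this
property is lost when the margins are transformed non-linearly. Linear aggregation
has also been derived axiomatically, from assumptions on social preferences over
lotteries \cite{Hars,BB20} or from consistency across electorates
\cite{BBS16,BB26}. We make no assumption of either kind, and we do not presuppose
majority rule or any functional form.

In this paper, we ask which pairwise rules can be extended to consistent and
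efficient SCFs. Throughout, preferences are strict, the universe of alternatives
is infinite, and choices do not depend on infeasible alternatives. We first show
that little is required if either of our two conditions is relaxed. The same
pairwise rules have Pareto-optimal self-stable extensions as have efficient
set-rationalizable ones, and they include every proper simple game
(Theorem~\ref{thm:pareto}).

Together, efficiency and self-stability are much more restrictive. Our main result
(Theorem~\ref{thm:symmetric}) concerns a fixed electorate and neutral SCFs that
are invariant under a group of permutations of the voters. If the group acts
freely and is transitive or of even order, the extendable pairwise rules are
exactly the conjunctions of weighted quota conditions whose weights are constant
on the orbits of the group. In particular, invariance under a cyclic shift of the
voters forces pairs to be decided by counting heads. This contrasts with the
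findings of Bartholdi et al.~\cite{BHJTY}, who showed that weakening anonymity to
transitive symmetry in May's theorem \cite{May} admits a wealth of rules, some
with very small winning coalitions.

Our other characterization (Theorem~\ref{thm:large}) imposes no symmetry on the
SCF. It applies to monotone pairwise rules that depend on the vote shares in
finitely many constituencies, whose strict verdicts survive small changes of these
shares, and under which a majority in every constituency suffices to win. When the
constituencies are large, such a rule has an efficient self-stable extension if
and only if a single weighted majority rule endorses all of its strict verdicts.
For two-tier systems in the style of an electoral college, this means that some
district has a veto. The positive parts of both characterizations come from one
construction (Theorem~\ref{thm:construction}), which is based on a regularized
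version of maximal lotteries.

\section{Preliminaries}

Let $U$ be an infinite universe of \emph{alternatives}, whose finite non-empty
subsets are called \emph{feasible}. A \emph{choice function} $S$ selects a
non-empty subset $S(A)$ of each feasible set~$A$. It is \emph{set-rationalizable}
if there is a relation on feasible sets under which $S(A)$ is always the only
maximal non-empty subset of~$A$. It is \emph{self-stable} if $S(A)$ is always the
unique inclusion-minimal feasible set $X$ with
$X=\set{a\in A: a\in S(X\cup\set a)}$. We only use these notions through the
following conditions, each of which is required for all feasible sets $A$ and~$B$.
\begin{gather}
\tag{$\ha$} \text{If $S(A)\subseteq B\subseteq A$, then $S(B)=S(A)$.}\\
\tag{$\hg$} \text{If $S(A)=S(B)$, then $S(A\cup B)=S(A)$.}
\end{gather}

\begin{theorem}[Brandt and Harrenstein \cite{BH}]
Set-rationalizability is equivalent to~$\ha$, and self-stability is equivalent to
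the conjunction of $\ha$ and~$\hg$.
\end{theorem}

Let $N=\set{1,\dots,n}$ be the set of \emph{voters}. A \emph{profile} assigns a
strict linear order $\succ_i$ on~$U$ to each voter~$i$, and we write
$N(x,y)=\set{i\in N: x\succ_i y}$. A \emph{social choice function (SCF)} assigns
a choice function~$S$ to each profile in such a way that $S(A)$ depends only on
the voters' rankings of~$A$. We therefore specify profiles only on the
alternatives under consideration. An SCF is set-rationalizable or self-stable if
all of its choice functions are. It is \emph{neutral} if it commutes with
renamings of the alternatives. For a group $G$ of permutations of~$N$, it is
\emph{$G$-invariant} if redistributing the rankings among the voters according to
an element of~$G$ never changes the choice sets.

A \emph{pairwise rule} specifies, for all distinct alternatives $x$ and~$y$, a
family $W(x,y)$ of subsets of~$N$ such that $C\in W(x,y)$ implies
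$N\setminus C\notin W(y,x)$. We say that $x$ \emph{beats} $y$ if
$N(x,y)\in W(x,y)$. The rule is \emph{neutral} if all families $W(x,y)$ coincide,
in which case we identify it with this family $W$ of \emph{winning coalitions}. An
SCF \emph{extends} a pairwise rule if $S(\set{x,y})=\set x$ precisely when $x$
beats~$y$. Every SCF extends exactly one pairwise rule. An alternative $x\in A$ is
the \emph{winner} in~$A$ if it beats all other members of~$A$. For a self-stable
SCF,
\begin{equation}\label{eq:winner}
S(A)=\set x \quad\text{if and only if}\quad \text{$x$ is the winner in $A$.}
\end{equation}
The implication from left to right follows from~$\ha$, and the converse from
repeated use of~$\hg$.

An alternative $x$ \emph{Pareto-dominates} $y$ if $N(x,y)=N$. An SCF is
\emph{Pareto-optimal} if no member of $S(A)$ is ever Pareto-dominated by a member
of~$A$. For lotteries $p$ and $q$ on~$A$, we say that $q$ \emph{weakly dominates}
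$p$ if
\[
q(\set{y\in A: y\succeq_i x})\ \geq\ p(\set{y\in A: y\succeq_i x})
\qquad\text{for all $i\in N$ and $x\in A$,}
\]
and that $q$ \emph{dominates} $p$ if, in addition, $q\neq p$.

\begin{definition}
A non-empty set $X\subseteq A$ is \emph{efficient in $A$} if no lottery with
support in~$X$ is dominated by a lottery on~$A$. An SCF is \emph{efficient} if
$S(A)$ is efficient in~$A$ for all profiles and all feasible sets~$A$.
\end{definition}

It is equivalent to demand that the uniform lottery $u$ on~$X$ be undominated.
Indeed, if $q$ dominates a lottery $p$ with support in~$X$, then $u+\delta(q-p)$
dominates~$u$ for small $\delta>0$. Degenerate lotteries show that efficient SCFs
are Pareto-optimal.

\section{Pareto Optimality and Efficiency}

We begin with the cases in which at most one of self-stability and efficiency is
imposed at full strength. What then remains of Arrow's argument is one half of
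the field expansion lemma (see \cite{Sen86}): a coalition that can carry $x$
against some alternative can carry it against every alternative.

\begin{theorem}\label{thm:pareto}
The following statements about a pairwise rule are equivalent.
\begin{enumerate}
\item[(i)] It has a Pareto-optimal and set-rationalizable extension.
\item[(ii)] It has a Pareto-optimal and self-stable extension.
\item[(iii)] It has an efficient and set-rationalizable extension.
\item[(iv)] For each $x$ there is a non-empty family $W_x$, closed under
supersets, such that $W(x,y)=W_x$ for all $y\neq x$.
\end{enumerate}
\end{theorem}

\begin{proof}
Each of (ii) and (iii) implies~(i). Assume (i). Pareto optimality gives
$N\in W(x,y)$. Let $C\in W(x,y)$, $C\subseteq C'\subseteq N$, and
$z\notin\set{x,y}$. Let the voters in~$C$ have the ranking $x,y,z$, those in
$C'\setminus C$ the ranking $y,x,z$, and all others the ranking $y,z,x$. Since $z$
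is Pareto-dominated, $\ha$ yields $S(\set{x,y,z})=S(\set{x,y})=\set x$, and then
$S(\set{x,z})=\set x$. Thus $C'\in W(x,z)$. As $y$ and $z$ were arbitrary, (iv)
follows.

Now assume (iv). To prove (ii), let $P(A)$ consist of the members of~$A$ that are
not Pareto-dominated in~$A$. Choose the winner in~$A$ if there is one, and $P(A)$
otherwise. This SCF is Pareto-optimal and extends the rule. By~(iv), an
alternative beats everything that it Pareto-dominates, and everything that is
Pareto-dominated by an alternative that it beats. Hence, if
$P(A)\subseteq B\subseteq A$, then $P(B)=P(A)$ and a winner in~$B$ is a winner
in~$A$. Since a winner also remains one when other alternatives are removed, $\ha$
holds. For~$\hg$, let $S(A)=S(B)=X$. If $X=\set x$, then $x$ is the winner in $A$
and in~$B$, and so in $A\cup B$. Otherwise $X=P(A)=P(B)=P(A\cup B)$. A winner in
$A\cup B$ would belong to~$X$ and be a winner in~$A$, so there is none and
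$S(A\cup B)=X$.

To prove (iii), let $T(A)$ consist of the alternatives that some voter ranks first
in~$A$. Choose $\set x$ if the voters who rank $x$ first in~$A$ form a member
of~$W_x$, and choose $T(A)$ if there is no such~$x$. In the first case $x$ is the
winner in~$A$, so it is unique, and it belongs to $T(A)$ because
$\emptyset\notin W_x$. This SCF extends the rule. Removing unchosen alternatives
can only enlarge the coalition that ranks $x$ first in the first case, and it
changes no voter's favorite in the second. Thus $\ha$ holds. Finally, if $q$
weakly dominates a lottery $p$ with support in $T(A)$, then $q(x)\geq p(x)$ for
all $x\in T(A)$, and so $q=p$.
\end{proof}

Both constructions inherit all symmetries of the pairwise rule. The next example
shows that (ii) and (iii) cannot always be achieved by the same SCF.

\begin{example}\label{ex:districts}
There are nine districts of five voters each, and one alternative beats another
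if it has a majority in at least five districts. This rule satisfies~(iv). The
first district ranks $A=\set{a,b,c,x,y,z}$ as follows, where the top row gives the
number of voters.
\[
\begin{array}{cccc}
2&1&1&1\\\midrule
z&z&z&z\\
a&b&b&b\\
y&y&x&y\\
c&c&a&a\\
x&x&y&x\\
b&a&c&c
\end{array}
\]
The other eight districts are obtained by shifting $(a,b,c)$ and $(x,y,z)$
cyclically and independently. In the first district, each of the five pairs
$(a,x)$, $(a,y)$, $(b,x)$, $(b,y)$, and $(c,x)$ is supported by three voters. By
symmetry, each of $a,b,c$ beats each of $x,y,z$. The relation on $\set{a,b,c}$ has
no ties and is invariant under the cyclic shift, so it is a cycle.

Suppose that a self-stable extension fails to choose one of $a,b,c$ from~$A$.
Removing that alternative leaves a set with a winner. By $\ha$
and~\eqref{eq:winner}, this would also be a winner in~$A$, which is impossible.
Hence $\set{a,b,c}\subseteq S(A)$. But the uniform lottery on $\set{x,y,z}$
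dominates the uniform lottery on $\set{a,b,c}$. The rule therefore has no
efficient self-stable extension.
\end{example}

\section{Weighted Voting}

A \emph{weight vector} $w$ assigns positive weights with sum~$1$ to the voters,
and $w(C)$ denotes the total weight of a coalition~$C$.

\begin{definition}
A \emph{quota condition} is a pair $(w,\tau)$ consisting of a weight vector and a
number $\tau\in(0,1]$. A family $W$ of coalitions is \emph{defined by} the quota
conditions $(w^0,\tau^0),\dots,(w^t,\tau^t)$ if
\[
W=\set{C\subseteq N: w^j(C)\geq\tau^j \text{ for all } j}.
\]
\end{definition}

Such families are known as vector-weighted games \cite{TZ}. We show that they have
efficient self-stable extensions as soon as one quota exceeds one half. Efficiency
will be verified by a variant of the familiar argument that maximizers of a
weighted sum of utilities are undominated (cf.~\cite{ABB15}).

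\begin{lemma}\label{lem:utility}
Let $w$ be a weight vector. For each voter $i$, let $u_i\colon A\to\mathbb R$
satisfy $u_i(x)\geq u_i(y)$ whenever $x\succ_i y$. Let $M$ be the set of
maximizers of $\sum_i w_iu_i$ in~$A$, let $p$ be a lottery with support in~$M$,
and let $q$ weakly dominate~$p$. Then $q$ has support in~$M$. Moreover,
$q(x)=p(x)$ whenever there is a voter $i$ for whom no other alternative has
utility~$u_i(x)$.
\end{lemma}

\begin{proof}
If voter $i$ has the ranking $x_1,\dots,x_m$, summation by parts gives
\[
\sum_{x\in A}u_i(x)\bigl(q(x)-p(x)\bigr)
=\sum_{k=1}^{m-1}\bigl(u_i(x_k)-u_i(x_{k+1})\bigr)D_k,
\qquad\text{where } D_k=\sum_{\ell\leq k}\bigl(q(x_\ell)-p(x_\ell)\bigr).
\]
All terms on the right are non-negative. The $w$-weighted sum of the left-hand
sides is at most zero because $p$ has support in~$M$. Hence all terms vanish, and
$q$ has support in~$M$. If no other alternative has utility $u_i(x_k)$, then
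$D_{k-1}=D_k=0$, where $D_0=D_m=0$ holds trivially. Thus $q(x_k)=p(x_k)$.
\end{proof}

The first ingredient of the construction is the game whose equilibria are maximal
lotteries \cite{Fish}, modified by a penalty on the diagonal. This is the usual
quadratic regularization of a zero-sum game. The penalty makes the equilibrium
unique and determines the quota. As long as it is smaller than~$1$, it also
preserves efficiency.

\begin{lemma}\label{lem:E}
Let $(w,\tau)$ be a quota condition with $1/2<\tau<1$. There is a neutral,
efficient, and self-stable SCF~$E$, invariant under all permutations of the voters
that preserve~$w$, such that for all $x\in A$,
\[
E(A)=\set x\quad\text{if and only if}\quad
w(N(x,y))\geq\tau \text{ for all } y\in A\setminus\set x.
\]
\end{lemma}

\begin{proof}
Let $\varepsilon=2\tau-1\in(0,1)$. Put $m(x,y)=w(N(x,y))-w(N(y,x))$ for
$x\neq y$, and $m(x,x)=-\varepsilon$. The \emph{score} of $x$ against a
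lottery~$e$ is $s_e(x)=\sum_y m(x,y)e(y)$. Call a lottery $e$ on~$A$ an
\emph{equilibrium in~$A$} if every alternative in its support maximizes $s_e$
over~$A$. Equilibria exist because every finite symmetric two-player game has a
symmetric mixed equilibrium \cite{Nash}. If $e$ and $e'$ are both equilibria, then
$(e-e')^{\top}m\,e\geq0$ and $(e'-e)^{\top}m\,e'\geq0$. Since $m+\varepsilon I$ is
skew-symmetric, adding these inequalities gives
\[
0\leq(e-e')^{\top}m\,(e-e')=-\varepsilon\lVert e-e'\rVert^2 .
\]
The equilibrium is therefore unique. Let $E(A)$ be its support. The asserted
symmetries are immediate. Moreover, $E(A)=\set x$ if and only if
$m(y,x)\leq-\varepsilon$ for all $y\in A\setminus\set x$, which is the displayed
condition.

The equilibrium in~$A$ is also the equilibrium in every subset of~$A$ that
contains its support. This proves~$\ha$. If $E(A)=E(B)=X$, then the equilibria in
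$A$ and in~$B$ both coincide with the equilibrium in~$X$. This lottery is then an
equilibrium in $A\cup B$, which proves~$\hg$.

For efficiency, let $e$ be the equilibrium in~$A$ and define
\[
u_i(x)=e(\set{y: x\succ_i y})-e(\set{y: y\succ_i x})-\varepsilon e(x).
\]
Then $\sum_i w_iu_i=s_e$. If voter $i$ ranks $x$ immediately above $y$ in~$A$,
then
\[
u_i(x)-u_i(y)=(1-\varepsilon)e(x)+(1+\varepsilon)e(y)\geq0,
\]
with strict inequality if $x$ or $y$ belongs to $E(A)$. Let $q$ weakly dominate a
lottery $p$ with support in $E(A)$. By Lemma~\ref{lem:utility}, $q$ agrees with
$p$ on $E(A)$, and so $q=p$.
\end{proof}

The remaining quota conditions matter only when $E$ selects a single alternative.
If that alternative fails one of them, we add some of its strongest challengers.

\begin{theorem}\label{thm:construction}
Let $W$ be defined by quota conditions $(w^0,\tau^0),\dots,(w^t,\tau^t)$ with
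$\tau^0>1/2$. Then $W$ has a neutral, efficient, and self-stable extension that is
invariant under all permutations of the voters that preserve each of
$w^0,\dots,w^t$.
\end{theorem}

\begin{proof}
If $\tau^0=1$, we may lower it slightly without changing~$W$. Let $E$ be the SCF
of Lemma~\ref{lem:E} for $(w^0,\tau^0)$. Define $S(A)$ as follows.
\begin{enumerate}
\item[(a)] If $|E(A)|\geq2$, then $S(A)=E(A)$.
\item[(b)] If $E(A)=\set x$ and $x$ is the winner in~$A$, then $S(A)=\set x$.
\item[(c)] If $E(A)=\set x$ and $x$ is not the winner in~$A$, let $j$ be the least
index such that $w^j(N(x,y))<\tau^j$ for some $y\in A\setminus\set x$. Let
$\lambda$ be the maximum of $w^j(N(y,x))$ over $y\in A\setminus\set x$, and let
$B_A$ be the set of alternatives that attain it. Then $S(A)=\set x\cup E(B_A)$.
\end{enumerate}
This SCF has the asserted symmetries. If $x$ is the winner in~$A$, then
$E(A)=\set x$ by Lemma~\ref{lem:E}. Hence $S(A)=\set x$ if and only if $x$ is the
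winner in~$A$, and the SCF extends~$W$.

For~$\ha$, let $S(A)\subseteq A'\subseteq A$. As $E(A)\subseteq S(A)$, we have
$E(A')=E(A)$, which settles cases (a) and~(b). In case~(c), $A'$ contains a member
of~$B_A$. Therefore $A'$ also falls under~(c), with the same $x$, $j$,
and~$\lambda$, and $B_{A'}=B_A\cap A'$. This set contains $E(B_A)$, so
$E(B_{A'})=E(B_A)$ and $S(A')=S(A)$.

For~$\hg$, let $S(A)=S(A')=X$. The preceding paragraph, applied to the subset~$X$
of $A$ and of~$A'$, shows that $E(A)=E(A')$ and that $A$ and~$A'$ fall under the
same case. It also shows that in case~(c) they have the same $x$, $j$,
and~$\lambda$, and that $E(B_A)=E(B_{A'})$. Since $E$ satisfies~$\hg$, we get
$E(A\cup A')=E(A)$. The union thus falls under the same case as well. In case~(c)
it has the same $x$, $j$, and~$\lambda$, and $B_{A\cup A'}=B_A\cup B_{A'}$, so
$E(B_{A\cup A'})=E(B_A)$. In each case, $S(A\cup A')=X$.

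Efficiency needs to be checked only in case~(c). Here $\lambda>1-\tau^j\geq0$.
Also $\lambda<1$, because weights are positive and $x$ is not Pareto-dominated
in~$A$. Let $u_i$ take the value $1$ on the alternatives that voter~$i$ prefers
to~$x$, the value $\lambda$ on~$x$, and the value $0$ elsewhere. The set of
maximizers of $\sum_i w^j_iu_i$ is $B_A\cup\set x$. Let $q$ weakly dominate a
lottery $p$ with support in $S(A)$. By Lemma~\ref{lem:utility}, $q$ has support in
$B_A\cup\set x$ and $q(x)=p(x)$. If $p(x)=1$, then $q=p$. Otherwise, $q$
conditioned on~$B_A$ weakly dominates $p$ conditioned on~$B_A$. The latter lottery
has support in $E(B_A)$, which is efficient in~$B_A$. Again $q=p$.
\end{proof}

If no symmetry among the voters is required, the additional quota conditions can
always be found. This is the standard fact that every simple game is
vector-weighted \cite{TZ}.

\begin{corollary}\label{cor:sufficient}
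Let $W$ be a non-empty family of coalitions that is closed under supersets.
Suppose that there are non-negative weights with sum~$1$ under which every member
of~$W$ has weight greater than~$1/2$. Then $W$ has a neutral, efficient, and
self-stable extension.
\end{corollary}

\begin{proof}
Only finitely many strict inequalities are involved, so the weights can be made
positive. Call them~$w^0$, and let $\tau^0>1/2$ be the least weight of a winning
coalition. If $C\notin W$, then every winning coalition meets $N\setminus C$.
Placing almost all weight evenly on $N\setminus C$ gives a quota condition that
all winning coalitions satisfy and $C$ does not. Together these conditions
define~$W$, and Theorem~\ref{thm:construction} applies.
\end{proof}

We now turn to the converse. A group $G$ of permutations of~$N$ \emph{acts freely}
if only the identity fixes a voter. Its orbits $N_1,\dots,N_d$ then all have
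size~$|G|$, and we think of them as \emph{constituencies}. The group is
\emph{transitive} if $d=1$. Invariance under such a group is a mild requirement.
For example, if the voters form $d$ constituencies of equal size and the SCF
treats the members of each constituency interchangeably, then it is invariant
under the cyclic group that rotates all constituencies simultaneously. For any
partition of~$N$ into constituencies, the \emph{share vector} of a coalition~$C$
is
\[
\theta(C)=\left(\frac{|C\cap N_1|}{|N_1|},\dots,\frac{|C\cap N_d|}{|N_d|}\right).
\]
The key step is that winning share vectors can be averaged. This property is
related to trade robustness, by which Taylor and Zwicker characterize weighted
games \cite{TZ}.

\begin{lemma}\label{lem:average}
Let $G$ act freely on~$N$, and let $W$ be the pairwise rule of a neutral,
$G$-invariant, efficient, and self-stable SCF. If $C_1,\dots,C_r\in W$ and a
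coalition~$C$ satisfies
\[
\theta(C)\ \geq\ \frac1r\sum_{j=1}^r\theta(C_j)
\]
in every coordinate, then $C\in W$.
\end{lemma}

\begin{proof}
Let $A=\set x\cup Y\cup Z$, where $Y=\set{y_\pi:\pi\in G}$ and
$Z=\set{z_{\pi,j}:\pi\in G,\ 1\leq j\leq r}$. Let $G$ act on~$A$ by $\rho x=x$,
$\rho y_\pi=y_{\rho\pi}$, and $\rho z_{\pi,j}=z_{\rho\pi,j}$. We construct a
profile in which every voter~$i$ satisfies
\begin{equation}\label{eq:profile}
x\succ_i y_\pi \iff i\in\pi C,
\qquad
x\succ_i z_{\pi,j}\iff i\in\pi C_j,
\end{equation}
and ranks, on either side of~$x$, the members of~$Z$ above the members of~$Y$.
Pick one voter~$i$ from each orbit and give this voter any such ranking. Give
voter $\rho i$ the ranking obtained from it by renaming the alternatives according
to~$\rho$. This is well-defined because $G$ acts freely, and the new rankings also
have the required properties.

In this profile, renaming the alternatives by an element of~$G$ has the same
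effect as redistributing the rankings by an element of~$G$. Neutrality and
$G$-invariance thus imply $\rho S(A)=S(A)$ for all $\rho\in G$. In particular,
$S(A)$ contains either all members of~$Y$ or none.

Consider a voter $i\in N_c$. This voter's ranking consists of five consecutive
blocks $Z^+,Y^+,\set x,Z^-,Y^-$, some of which may be empty. The map
$\pi\mapsto\pi^{-1}i$ is a bijection from $G$ to~$N_c$, so \eqref{eq:profile}
gives
\[
\frac{|Y^+|}{|Y|}=1-\theta_c(C)\ \leq\ 1-\frac1r\sum_{j=1}^r\theta_c(C_j)
=\frac{|Z^+|}{|Z|}.
\]
Every initial segment of the ranking therefore contains at least as large a
fraction of~$Z$ as of~$Y$. Hence the uniform lottery on~$Z$ dominates the uniform
lottery on~$Y$. By efficiency, $S(A)$ does not contain all of~$Y$, and so
$S(A)\subseteq Z\cup\set x$.

Since $W$ is $G$-invariant, \eqref{eq:profile} shows that $x$ is the winner in
$Z\cup\set x$. By $\ha$ and~\eqref{eq:winner}, we have
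$S(A)=S(Z\cup\set x)=\set x$. By~\eqref{eq:winner} again, $x$ beats
$y_{\mathrm{id}}$. As $N(x,y_{\mathrm{id}})=C$, this means that $C\in W$.
\end{proof}

\begin{theorem}\label{thm:symmetric}
Let $G$ act freely on~$N$ and be transitive or of even order. A neutral pairwise
rule $W$ has a neutral, $G$-invariant, efficient, and self-stable extension if and
only if it is defined by quota conditions whose weights are constant on each orbit
of~$G$. The direction from left to right holds for every group that acts freely.
\end{theorem}

\begin{proof}
For the direction from left to right, note that $N\in W$ and $\emptyset\notin W$
by Pareto optimality. Let $K$ be the sum of the convex hull of
$\set{\theta(D):D\in W}$ and the non-negative orthant of~$\mathbb R^d$. Suppose
that $\theta(C)\in K$. All share vectors are rational, so $\theta(C)$ is bounded
below by a convex combination of winning share vectors with rational coefficients.
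After repeating coalitions, this combination is a plain average, and
Lemma~\ref{lem:average} gives $C\in W$.

Now let $C\notin W$. Separating $\theta(C)$ from the closed convex set~$K$ yields
a non-negative vector~$a$ with $a\cdot\theta(C)<a\cdot\theta(D)$ for all $D\in W$.
These are finitely many strict inequalities, so we may assume that $a$ is positive
and sums to~$1$. Give each voter in~$N_c$ the weight $a_c/|N_c|$, and let the
quota be the least weight of a winning coalition. All winning coalitions satisfy
this quota condition and $C$ does not. The conditions obtained for all $C\notin W$
define~$W$.

For the other direction, by Theorem~\ref{thm:construction} it suffices to find
among the defining conditions one with a quota above~$1/2$. If $G$ is transitive,
all weights are equal, so $W$ consists of the coalitions with at least $k$ members
for some~$k$ and is defined by the single quota $k/n$. A coalition and its
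complement cannot both be winning, so $k/n>1/2$. If $|G|$ is even, let $C$ contain
exactly half of each orbit. Both $C$ and $N\setminus C$ have weight $1/2$ in every
defining condition. They are not both winning, so some quota exceeds~$1/2$.
\end{proof}

The transitive case is a counterpart of May's theorem \cite{May} in which neither
anonymity nor responsiveness is assumed.

\begin{corollary}\label{cor:may}
If a neutral, efficient, and self-stable SCF is invariant under the cyclic shift
$i\mapsto i+1 \pmod n$ of the voters, then there is a number $k>n/2$ such that $x$
beats $y$ if and only if at least $k$ voters prefer $x$ to~$y$. If the SCF always
chooses a single alternative from a pair, then $n$ is odd and pairs are decided by
simple majority rule.
\end{corollary}

For instance, let $n=7$ and call a coalition winning if it contains a cyclic shift
of $\set{1,2,4}$, that is, a line of the Fano plane. This rule is invariant under
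the cyclic shift and is not given by a head count. By the proof of
Theorem~\ref{thm:pareto}, Corollary~\ref{cor:may} therefore fails if efficiency is
weakened to Pareto optimality, and also if self-stability is weakened to
set-rationalizability.

\section{Large Constituencies}

The proof of Lemma~\ref{lem:average} uses symmetry to force many alternatives into
the choice set, whereas Example~\ref{ex:districts} uses a cycle. In this section
we develop the second approach, which needs no symmetry of the SCF but does need
sufficiently many voters. The number $d$ of constituencies is fixed, and their
sizes may differ.

\begin{definition}
A \emph{federal rule} is a set $\Omega\subseteq[0,1]^d$ such that
\begin{enumerate}
\item[(a)] if $\theta\in\Omega$, then $(1,\dots,1)-\theta\notin\Omega$;
\item[(b)] if $\theta\in\Omega$ and $\theta\leq\theta'\in[0,1]^d$, then
$\theta'\in\Omega$;
\item[(c)] $\Omega$ is open relative to $[0,1]^d$; and
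\item[(d)] $(1/2,1]^d\subseteq\Omega$.
\end{enumerate}
For an electorate divided into $d$ non-empty constituencies, it induces the
pairwise rule $W_\Omega=\set{C\subseteq N:\theta(C)\in\Omega}$.
\end{definition}

We use two classical facts about tournaments. Erd\H{o}s \cite{Erdos} showed that
for every~$k$ there is a finite tournament in which, for each set of at most $k$
vertices, some vertex outside the set has an arc to all of its members. McGarvey
\cite{McG} showed that for every finite tournament there is a probability
distribution over rankings of its vertices under which each arc is respected with
probability greater than~$1/2$.

\begin{theorem}\label{thm:large}
Let $\Omega$ be a federal rule. If there is a non-negative vector~$a$ with sum~$1$
such that
\begin{equation}\label{eq:halfspace}
a\cdot\theta>1/2\qquad\text{for all }\theta\in\Omega,
\end{equation}
then $W_\Omega$ has an efficient self-stable extension for every electorate.
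Otherwise, there is a number $n_0$ such that $W_\Omega$ has no efficient
self-stable extension whenever every constituency has at least $n_0$ voters.
\end{theorem}

\begin{proof}
The first assertion follows from Corollary~\ref{cor:sufficient} by giving each
voter in~$N_c$ the weight $a_c/|N_c|$. For the second, assume that no vector
satisfies~\eqref{eq:halfspace}.

We first show that the convex hull of~$\Omega$ contains a point whose coordinates
are all below~$1/2$. If it did not, it could be separated from the open convex set
$(-\infty,1/2)^d$. This would give a non-negative vector~$a$ with sum~$1$ and
$a\cdot\theta\geq1/2$ on~$\Omega$. By~(c), $\theta\in\Omega$ implies
$(1-\delta)\theta\in\Omega$ for small $\delta>0$, so all of these inequalities
would be strict, contrary to our assumption.

By making the coefficients rational and repeating vectors, we obtain
$\theta^1,\dots,\theta^r\in\Omega$ whose average is below $1/2$ in every
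coordinate. By~(c), we may assume that all their coordinates are smaller than~$1$.
After repeating the entire list sufficiently often, we have
$\sum_j\theta^j_c<r/2-1$ for each constituency~$c$. Choose $k>r$ so large that for
each~$c$ there are distinct integers
$h(c,1),\dots,h(c,r)\in\set{0,\dots,k-1}$ with
\[
\theta^j_c\ \leq\ \frac{h(c,j)}{k}\ \leq\ \theta^j_c+\frac1{2r}.
\]
Let $H_c$ be the set of the remaining $k-r$ integers in $\set{0,\dots,k-1}$. Since
$\sum_jh(c,j)/k<(r-1)/2$ and $\sum_{h=0}^{k-1}h/k=(k-1)/2$, we obtain
\begin{equation}\label{eq:filler}
\frac1{k-r}\sum_{h\in H_c}\frac hk\ >\ \frac12 .
\end{equation}

Let $T$ be a tournament on a set~$Y$ with Erd\H{o}s's property for~$k$. For each
$k$-element subset $X$ of~$Y$, take a set $Z_X=\set{z_{X,1},\dots,z_{X,k}}$ of new
alternatives. Let $Z$ be the union of these sets and $A=Y\cup Z$. For each
constituency~$c$, we extend a ranking of~$Y$ to a random ranking of~$A$ as
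follows. For each~$X$, label $z_{X,j}$ with $h(c,j)$ if $j\leq r$, and assign the
labels in~$H_c$ to the other members of~$Z_X$ by a uniformly random bijection,
independently of the ranking of~$Y$. Insert the member of~$Z_X$ with label~$h$
above the $(h+1)$-st best member of~$X$, with no member of~$Y$ in between.
Alternatives inserted at the same place are ordered arbitrarily.

Suppose for the moment that the ranking of~$Y$ is uniformly random. An alternative
$y\in Y$ is then ranked above the member of~$Z_X$ with label~$h$ with probability
$h/k$ if $y\in X$, and with probability $(h+1)/(k+1)\geq h/k$ if $y\notin X$.
Consider the vector that lists, for each constituency, the probability that $y$ is
ranked above~$z_{X,j}$. For $j\leq r$ this vector is at least~$\theta^j$. For
$j>r$ it lies in $(1/2,1]^d$ by~\eqref{eq:filler}. By (b) and~(d), it belongs
to~$\Omega$ in both cases.

Now draw the ranking of~$Y$ from McGarvey's distribution for~$T$ with a small
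positive probability, and uniformly otherwise. By~(c), the finitely many vectors
just considered remain in~$\Omega$. In addition, each arc of~$T$ is now respected
with probability greater than $1/2$ in every constituency. In a sufficiently large
constituency, we can assign rankings from the support of the resulting
distribution to the voters so that their frequencies approximate it as closely as
we wish. By (c) and~(d), there is thus a number $n_0$ such that every electorate
whose constituencies have at least $n_0$ voters admits a profile on~$A$ in which
\begin{itemize}
\item $y$ beats $y'$ for every arc $(y,y')$ of~$T$,
\item every member of~$Y$ beats every member of~$Z$, and
\item for each $k$-element set $X\subseteq Y$, the uniform lottery on~$Z_X$
dominates the uniform lottery on~$X$.
\end{itemize}
The last property holds because, in each ranking, the labels define a bijection
from $Z_X$ to~$X$ under which every alternative is ranked above its image.

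Suppose that $W_\Omega$ has an efficient self-stable extension. By the last
property, $S(A)$ contains fewer than $k$ members of~$Y$. By the first two
properties and the choice of~$T$, some $y\in Y\setminus S(A)$ beats every member
of $S(A)$. Then $S(S(A)\cup\set y)=\set y$ by~\eqref{eq:winner}, whereas
$S(S(A)\cup\set y)=S(A)$ by~$\ha$. This is a contradiction.
\end{proof}

A \emph{two-tier majority system} is given by a non-empty family $\mathcal D$ of
subsets of $\set{1,\dots,d}$ that is closed under supersets and in which any two
members intersect. An alternative beats another if the constituencies in which it
has a strict majority form a member of~$\mathcal D$. A constituency has a
\emph{veto} if it belongs to all members of~$\mathcal D$.

\begin{corollary}
If all constituencies are sufficiently large, a two-tier majority system has an
efficient self-stable extension if and only if some constituency has a veto.
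\end{corollary}

\begin{proof}
The system is induced by the federal rule
$\Omega=\set{\theta:\set{c:\theta_c>1/2}\in\mathcal D}$. If $c$ has a veto, the
$c$-th unit vector satisfies~\eqref{eq:halfspace}. Conversely, let $a$
satisfy~\eqref{eq:halfspace} and let $D\in\mathcal D$. The vector that equals
$1/2$ on~$D$ and $0$ elsewhere lies in the closure of~$\Omega$, so
$\sum_{c\in D}a_c=1$. Hence every constituency~$c$ with $a_c>0$ has a veto. The
claim now follows from Theorem~\ref{thm:large}.
\end{proof}

\section{Concluding Remarks}

\begin{remark}[The liberal paradox]
Sen's paradox \cite{Sen70} survives under set-rationalizability, even if rights
only govern choices from pairs. Consider a Pareto-optimal set-rationalizable SCF
under which each of two voters $i$ and~$j$ decides some pair in both directions.
By Theorem~\ref{thm:pareto}, there are distinct alternatives $x$ and~$y$ with
$\set i\in W_x$ and $\set j\in W_y$. If only $i$ prefers $x$ to~$y$, then each of
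these alternatives beats the other, which is impossible.
\end{remark}

\begin{remark}[Double majorities]
Some rules have efficient self-stable extensions, but only asymmetric ones. Take
three constituencies of three voters each. Call a coalition winning if it has at
least five members and a majority in at least two constituencies.
Corollary~\ref{cor:sufficient} applies with equal weights. However, coalitions
with $(3,2,0)$ and $(3,0,2)$ members in the three constituencies are winning,
while one with $(3,1,1)$ members is not. By Lemma~\ref{lem:average}, no neutral,
efficient, and self-stable extension treats the members of each constituency
interchangeably.
\end{remark}

\begin{remark}[The essential set]
The penalty in Lemma~\ref{lem:E} matters even for simple majority rule. The
essential set \cite{DL}, which is the union of the supports of all maximal
lotteries, can violate~$\hg$ when there are ties. Let the majority margin be $0$
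for $(a,b)$, $4$ for $(c,a)$ and $(d,b)$, and $2$ for $(b,c)$ and $(a,d)$. The
maximal lotteries in $\set{a,b,c}$ are the lotteries on $\set{a,b}$ with
$p(a)\leq1/3$, and those in $\set{a,b,d}$ are the lotteries on $\set{a,b}$ with
$p(b)\leq1/3$. Thus $\set{a,b}$ is the essential set of both triples but not of
their union. Lemma~\ref{lem:E}, with equal weights and $\tau$ slightly
above~$1/2$, provides an anonymous, neutral, efficient, and self-stable extension
of majority rule for every number of voters.
\end{remark}

\begin{remark}[The role of $\hg$]
Example~\ref{ex:districts}, Lemma~\ref{lem:average}, and the negative part of
Theorem~\ref{thm:large} use $\hg$ only to conclude that a winner is chosen alone.
Both characterizations therefore remain true if self-stability is replaced by
set-rationalizability together with this generalized Condorcet condition.
\end{remark}

\begin{remark}[Fixed electorates without symmetry]
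We have not characterized the pairwise rules on an arbitrary fixed electorate that
have an efficient self-stable extension when no symmetry among the voters is
imposed. Condition~(iv) of Theorem~\ref{thm:pareto} is necessary but, by
Example~\ref{ex:districts}, not sufficient. The condition of
Corollary~\ref{cor:sufficient} is sufficient, and our proof of a converse needs a
federal rule and large constituencies. Similarly, for freely acting groups that
are intransitive and of odd order, we have proved only the necessity part of
Theorem~\ref{thm:symmetric}.
\end{remark}

\end{document}
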